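# The Price of the Baseline in Structured Multiple Testing: An Information Bound for Masking and a Procedure That Exceeds It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo local index of significance (PLIS) procedure of Zhao and Sun controls the false discovery rate (FDR) by scoring each hypothesis against masked baseline data. We ask how much power this costs when the baseline, the working model and the order of unmasking are all chosen optimally. We prove a finite-sample bound showing that each discovery of a masking procedure uses up a fixed amount of Kullback–Leibler information. We then show that, for positively dependent working models, scores can be computed on the raw data with exact FDR control. In positively correlated Gaussian hidden Markov models, the resulting procedure makes strictly more discoveries than any strategy based on the mask of PLIS. When clusters start at a small rate $\epsilon$, it attains the oracle's order of power, $\epsilon^{s}\log(1/\epsilon)$, for an explicit exponent $s$. For $s<1$, the best interactive masking procedure has power of order $\epsilon^{s}$, and every version of PLIS has a strictly worse exponent.

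## 1 Introduction

When signals form clusters, much of the evidence about a hypothesis lies in its neighbors. The local index of significance (LIS) of Sun and Cai (2009) uses this evidence optimally in a hidden Markov model (HMM), but its FDR guarantee depends on the model. PLIS (Zhao and Sun, 2023) removes that dependence. It pairs each observation $X_i$ with a null sample $Y_i$ and replaces the neighbors by a symmetric baseline $W_j=h(X_j,Y_j)$. This article determines what is lost in the replacement.

### 1.1 Masking methods and their power

PLIS belongs to a family of methods that hide one bit per hypothesis and apply Selective SeqStep+ (Barber and Candès, 2015). Some members rank the hypotheses once (Zhao and Sun, 2025; Freestone, Noble and Keich, 2024; Sun, Sun and Zhao, 2026). Others reveal bits gradually and refit after each step (Lei and Fithian, 2018; Chao and Fithian, 2021; Ren and Candès, 2023).

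Optimality within this family has been studied by Chao and Fithian (2021) and Spector and Fithian (2022). The cost of masking has been quantified for regression knockoffs (Li and Fithian, 2021; Wang and Janson, 2022) and for independent normal means (Chakraborty, Lee and Katsevich, 2026). To our knowledge, no earlier result determines the cost for all interactive strategies when the hidden states are dependent.

### 1.2 Filtering and smoothing

Consider a long cluster whose evidence barely outweighs the prior odds against it. Omitting one observation changes that evidence little, so a smoother, which sees both sides of each site, can make discoveries throughout the cluster. A filter, which reads from left to right, becomes convinced only near the end.

A masking procedure must keep all of its eventual discoveries hidden at the same time. It may, however, choose adaptively what else to reveal. *Can some baseline and some unmasking strategy recover the smoother's power? If not, can another valid procedure do so?*

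### 1.3 A preview of the results and contributions

The answer to the first question is no. The answer to the second is yes, up to a constant factor.

1. The number of discoveries of any masking procedure is bounded by the information that a filter has about the hidden bits (Theorem 1).
2. A raw-data LIS (RLIS) procedure controls the FDR under pairwise exchangeability for every positively dependent working model (Theorem 2).
3. With fixed HMM parameters, RLIS makes strictly more discoveries than every strategy based on the mask of PLIS (Theorem 3).
4. In the sparse limit, we find the exact orders of power for unmasked, interactive and one-shot procedures (Theorem 4).

### 1.4 Organization

Section 2 presents the bound, the procedure and the power theory. Section 3 explains what the baseline provides in return and discusses related work. Proofs are in the Supplementary Material.

## 2 Structured Multiple Testing With and Without Masking

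Section 2.1 gives the setup. Sections 2.2 and 2.3 treat masked and unmasked procedures, and Sections 2.4 and 2.5 compare them.

### 2.1 Problem formulation and basic setup

Let $\Theta=(\theta_i)\in\{0,1\}^m$, where $\theta_i=0$ marks a true null. We observe $\mathbf Z=((X_i,Y_i))_{i\le m}$ and write $\mathbf Z^{(i)}$ for the data with $X_i$ and $Y_i$ exchanged. FDR control is required for each fixed $\Theta$ under pairwise exchangeability:
$$\mathbf Z^{(i)}\overset d=\mathbf Z\quad\text{whenever }\theta_i=0.\tag{1}$$

Power is evaluated with $\Theta$ random and with conditionally independent observations
$$X_i\sim N(\mu\theta_i,1),\qquad Y_i\sim N(0,1),\qquad \mu>0.\tag{2}$$
The likelihood ratio is $L(x)=e^{\mu x-\mu^2/2}$, and $\mathbb E_0$ denotes expectation under the null. The average power (AP) is the expected fraction of non-nulls rejected.

By *the HMM* we mean (2) with $\Theta$ a stationary Markov chain satisfying
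$$\mathbb P(\theta_{i+1}=1\mid\theta_i=0)=\epsilon,\qquad \mathbb P(\theta_{i+1}=1\mid\theta_i=1)=a,\qquad 0<\epsilon<a<1.$$
The *LIS oracle* sorts the values $\mathbb P(\theta_i=0\mid\mathbf X)$ in increasing order and rejects the longest initial segment whose average is at most $\alpha\in(0,1)$.

### 2.2 An information bound for masking procedures

A *masking procedure* with decoy odds $\zeta>0$ has three steps.

1. From the data, and possibly independent randomness, it forms masked data $\mathbf M$, a set $\mathcal A_0\subseteq[m]$ determined by $\mathbf M$, and bits $\mathbf D=(D_i)_{i\in\mathcal A_0}$. Site $i$ is a *decoy* if $D_i=1$. Under the global null, the bits are i.i.d. Bernoulli$(b)$ given $\mathbf M$, where $b=\zeta/(1+\zeta)$.
2. An analyst sees $\mathbf M$ and $\sum_iD_i$. The analyst removes sites one at a time by any strategy, learning the bit of each removed site.
3. The analyst may stop when the numbers $V$ of remaining decoys and $R$ of remaining non-decoys satisfy $1+V\le\alpha\zeta R$. Those $R$ sites are then rejected. If the analyst never stops, nothing is rejected.

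The masking methods listed at the start of Section 1.1 all have this form.

The *pair mask* has $\zeta=1$ and $\mathcal A_0=[m]$, and $\mathbf M$ consists of the unordered pairs $\{X_i,Y_i\}$. Using $\mathbf M$, one member of each pair is named the target, and $D_i=0$ if the target is $X_i$.

A pair-mask procedure is *one-shot with baseline $h$* if its final set has the form $\{i:S_i\le\tau\}$, where the priority $S_i$ and the target depend only on $\mathbf W=(h(X_j,Y_j))_j$ and $\{X_i,Y_i\}$. PLIS is one-shot for every working model. Its priority is the smaller of the two scores, or $\infty$ if they tie.

Define the hidden information and the cost per discovery by
$$\mathcal I=\mathbb E\,\mathrm{KL}\big(\mathbb P_{\mathbf D\mid\mathbf M}\,\big\|\,\mathrm{Bernoulli}(b)^{\otimes\mathcal A_0}\big),\qquad \kappa=(1+\alpha\zeta)\log\frac{1+\zeta}{1+\alpha\zeta}+\alpha\zeta\log\alpha.$$

**Theorem 1.** *For every distribution of the data, the rejection set $\mathcal R$ of a masking procedure satisfies*
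$$\kappa\,\mathbb E|\mathcal R|\le\mathcal I+1+\log(2\mathcal I+2).$$
*Under (2), with any distribution of $\Theta$, we have $\mathcal I\le\mathrm{KL}(\mathbb P_{\mathbf X}\|N(0,I_m))$, where $\mathbb P_{\mathbf X}$ is the marginal law of $\mathbf X$.*

Put $b'=\alpha\zeta/(1+\alpha\zeta)$. Then $\kappa=\mathrm{KL}(\mathrm{Bernoulli}(b')\|\mathrm{Bernoulli}(b))/(1-b')>0$. Independent bits with mean just below $b'$ show that this constant cannot be improved. For the pair mask at $\alpha=0.05$, $\kappa\approx0.53$.

For the pair mask, the chain rule for entropy gives
$$\mathcal I=\sum_{i=1}^m\{\log2-H(D_i\mid\mathbf M,D_1,\dots,D_{i-1})\}.$$
Each bit is conditioned only on the bits to its left. In this sense no unmasking order can do better than a filter.

### 2.3 The RLIS procedure for FDR control

A working model consists of a prior $\Pi$ on $\{0,1\}^m$, with $\Pi(\theta_i=0)>0$ for all $i$, and positive functions $L_1,\dots,L_m$ that serve as likelihood ratios. We call it *attractive* if
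$$\Pi(\theta\vee\theta')\,\Pi(\theta\wedge\theta')\ge\Pi(\theta)\,\Pi(\theta')\quad\text{for all }\theta,\theta'.\tag{3}$$
Examples are ferromagnetic Ising models and Markov chains with nonnegative one-step correlations, whether homogeneous or not.

Let $o_i$ be the working odds of $\theta_i=1$ given the raw observations $(X_j)_{j\ne i}$. Placing $X_i$ or $Y_i$ at site $i$ gives two LIS values and their ratio:
$$s_i^X=\frac1{1+o_iL_i(X_i)},\qquad s_i^Y=\frac1{1+o_iL_i(Y_i)},\qquad\rho_i=\frac{s_i^X}{s_i^Y}.\tag{4}$$
For a Markov working model, one forward–backward pass computes all of them.

> **Algorithm 1 (RLIS).**
> 1. Using only the unordered pairs, fit an attractive working model and choose $t\in(0,1)$.
> 2. Compute (4). Set $\mathcal R_t=\{i:\rho_i\le t\}$ and $\mathcal V_t=\{i:1/\rho_i\le t\}$.
> 3. Reject $\mathcal R_t$ if $1+|\mathcal V_t|\le\alpha|\mathcal R_t|$. Otherwise reject nothing.

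**Theorem 2.** *Under (1), Algorithm 1 controls the FDR at level $\alpha$, whether or not the working model is correct.*

The scores (4) need not be pairwise exchangeable, because swapping one pair changes the scores at other sites. The proof uses monotonicity instead: swapping a discovered pair cannot create a decoy elsewhere.

### 2.4 Theory under hidden Markov models

From now on RLIS uses the true parameters, and its competitors may use them too. Let $\rho$ denote the ratio (4) at site 0 of the doubly infinite HMM.

**Theorem 3.** *Fix the HMM and suppose that $\mathbb P(X_i<Y_i)>\alpha\,\mathbb P(X_i>Y_i)$. There is a unique $t^*\in(\alpha,1)$ with $\mathbb E(\rho\mid\rho\le t^*)=\alpha$. Put $r(t)=\mathbb P(\rho\le t)$, which is continuous in $t$. As $m\to\infty$:*

*(a) RLIS with any fixed $t<t^*$ makes $\{r(t)+o_P(1)\}m$ discoveries.*

*(b) There is $\delta>0$ such that every pair-mask procedure makes at most $\{r(t^*)-\delta\}m$ discoveries with probability tending to one.*

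The assumption says that the stopping condition fails before any site is removed. It holds if $\alpha\le1/3$ and the non-null proportion is at most $1/2$. The gap is caused by dependence: when $a=\epsilon$, the odds $o_i$ are constant and RLIS is itself a pair-mask procedure.

We next find the size of the gap for sparse signals. For a symmetric $h$, let $L_h=\mathbb E_0\{L(X)\mid h(X,Y)\}$ be the likelihood ratio of the baseline, and assume that it is unbounded. Define $s,s_h>0$ by
$$\mathbb E_0(aL)^{1+s}=1,\qquad\mathbb E_0(aL_h)^{1+s_h}=1.\tag{5}$$
The first equation gives $s=2\mu^{-2}\log(1/a)$.

We write $\mathrm{AP}\lesssim f(\epsilon)$ if $\limsup_m\mathrm{AP}\le Cf(\epsilon)$ for all small $\epsilon$, where $C$ depends only on $\mu,a,\alpha,\zeta,h$. The symbol $\gtrsim$ is defined with $\liminf$, and $\asymp$ means both.

**Theorem 4.** *Consider the HMM with $\mu$, $a$ and $\alpha$ fixed.*

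*(a) The LIS oracle and RLIS with $t=\alpha$ both have $\mathrm{AP}\asymp\epsilon^{s}\log(1/\epsilon)$.*

*(b) Suppose $s<1$. For fixed $\zeta$, every masking procedure has $\mathrm{AP}\lesssim\epsilon^{s}$. Some pair-mask procedure has $\mathrm{AP}\gtrsim\epsilon^{s}$.*

*(c) Every one-shot procedure with baseline $h$ has $\mathrm{AP}\lesssim\epsilon^{s_h}\log(1/\epsilon)$, and some such procedure attains this order. Moreover, $s_h\ge s_{h^*}>s$, where $h^*(x,y)=\{x,y\}$.*

Every one-shot procedure is also one-shot with baseline $h^*$. The bound with exponent $s_{h^*}$ therefore covers PLIS with any baseline and any working model. If the oracle has power $P$, then the best interactive procedure has power of order $P/\log(1/P)$, and the best one-shot procedure has power $P^{s_{h^*}/s+o(1)}$.

The condition $s<1$ means $a>e^{-\mu^2/2}$. At the value $\mu=2.6$ used by Zhao and Sun (2023), it holds for all $a\ge0.035$.

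### 2.5 Examples

**Example 1. Choosing the baseline.** For $h(x,y)=x+y$, the baseline is a Gaussian observation with standardized signal $\mu/\sqrt2$. Hence $s_h=2s$, and the power is the square of the oracle's, up to logarithmic factors.

Zhao and Sun recommend taking the member of the pair with the larger absolute value. To compare the two choices, fix $s$ and let $\mu\to0$. In every $L^p$ norm, $L_h=1+\mu\,\mathbb E_0(X\mid h)+O(\mu^2)$. A Taylor expansion gives
$$\log\mathbb E_0L_h^p=\tfrac12p(p-1)J\mu^2+o(\mu^2),\qquad J=\mathrm{Var}_0\{\mathbb E_0(X\mid h)\}.$$
Thus $s_h/s\to1/J$. For the recommended baseline, $\mathbb E_0(X\mid W)=W/2$ and $\mathbb E_0W^2=1+2/\pi$, so $1/J\approx2.44$. The sum therefore has the better exponent for weak signals in long clusters. ∎

**Example 2. A total loss of power.** Divide the sites into blocks of length $n$. Let the blocks be independent, each entirely non-null with probability $\exp(-n\mu^2/2+n^{2/3})$ and entirely null otherwise. This prior is an attractive, inhomogeneous Markov chain.

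**Proposition 1.** *In this model, let $m\to\infty$ and then $n\to\infty$. For fixed $\zeta$, every masking procedure has $\mathrm{AP}=O(n^{-1/3})$. RLIS with $t=\alpha$ has*
$$\mathrm{AP}\to\Phi\left(\frac{\mu-\mu^{-1}\log(1/\alpha)}{\sqrt2}\right).$$

The limit is about $0.85$ at $\mu=2.6$ and $\alpha=0.05$, and it tends to one as $\mu$ grows.

## 3 Connections to Existing Works and Extensions

### 3.1 What the baseline provides

PLIS may scan all thresholds, whereas RLIS commits to one. This restriction cannot simply be dropped.

**Proposition 2.** *Modify Algorithm 1 to reject the largest set $\mathcal R_t$, $t\in(0,1)$, that passes Step 3. Under (1), its FDR is at most $\alpha\sum_{j\le m}1/j$. For every $\alpha$, there are attractive Markov working models for which its FDR is arbitrarily close to one.*

The threshold and the model can still be tuned on the raw data of a fixed pilot set. If the pilot sites are excluded from $\mathcal R_t$ and $\mathcal V_t$, the proof of Theorem 2 applies unchanged.

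### 3.2 Comparison with existing arguments

The null tail bound behind Theorem 1 is a classical random-walk estimate. Related estimates appear in Katsevich and Ramdas (2020) and Li and Fithian (2021). We apply a change of measure to it, which gives a power bound for dependent bits and all interactive strategies. The link between divergence and filtering parallels Duncan (1970).

The swap in Theorem 2 follows Barber, Candès and Samworth (2020), and monotonicity has a similar role in online testing (Ramdas et al., 2018). Perets and Mannor (2026) also run a mirror rule on unmasked scores. Their guarantee has an additive error, controlled through stability conditions, whereas Theorem 2 is exact.

Equation (5) is the tail-index equation of Kesten (1973). Similar fractional exponents occur for products of random matrices (Derrida and Hilhorst, 1983). We prove the required bounds directly.

### 3.3 Scope

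The constant $\kappa$ vanishes as $\zeta\to0$, so Theorem 4(b) does not exclude masks whose decoy odds shrink with $\epsilon$. Derandomized PLIS rejects only sites rejected in at least one of its $N$ runs, so it is bounded by the sum of the $N$ individual bounds.

We have not determined the interactive rate when $s\ge1$. The power comparisons are asymptotic, and we make no claim about the size of the gain at a given $m$.

# Supplementary Material

## A Proofs for Results in Section 2

### A.1 Proof of Theorem 1

Include the analyst's random seed in $\mathbf M$. Let $Q$ be the law under which $\mathbf M$ has its true distribution and the bits are i.i.d. Bernoulli$(b)$ given $\mathbf M$. Then $\mathrm{KL}(\mathbb P_{\mathbf M,\mathbf D}\|Q)=\mathcal I$.

Continue the removals after stopping, until no site remains. Under $Q$, given all that the analyst has seen, the remaining bits are uniformly arranged subject to their sum. Hence, given $\mathbf M$ and the total, the bits in order of removal form a uniformly random arrangement. Given $\mathbf M$ alone, this sequence is i.i.d., and so is its reversal.

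Let $V_n$ and $R_n$ count the ones and zeros among the first $n$ terms of the reversed sequence. Put $u=(1+\zeta)/(1+\alpha\zeta)$. Since $(1-b)u+b\alpha u=1$, the process $u^{R_n}(\alpha u)^{V_n}$ is a nonnegative martingale with mean one.

If the analyst stops with $n$ sites left, then $|\mathcal R|=R_n$ and $V_n\le\alpha\zeta R_n$. Since $\alpha u<1$, the martingale at time $n$ is at least $e^{\kappa|\mathcal R|}$. Ville's maximal inequality gives $Q(\kappa|\mathcal R|\ge y)\le e^{-y}$ for $y>0$.

For $0<\lambda<1$, the Donsker–Varadhan inequality now yields
$$\lambda\kappa\,\mathbb E|\mathcal R|\le\mathcal I+\log\mathbb E_Qe^{\lambda\kappa|\mathcal R|}\le\mathcal I-\log(1-\lambda).$$
Let $x=\kappa\,\mathbb E|\mathcal R|$. We may assume $x>1$. Taking $\lambda=1-1/x$ gives $x\le\mathcal I+1+\log x$. Since $\log x\le x/2$, we have $x\le2\mathcal I+2$. Substituting this into the logarithm proves the first claim.

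By the chain rule, $\mathcal I$ is at most the divergence of $(\mathbf M,\mathbf D)$ from its law under the global null. The second claim follows by data processing, because $\mathbf Y$ is independent of $\mathbf X$ and has a fixed law. ∎

### A.2 Proof of Theorem 2

The FKG inequality (Fortuin, Kasteleyn and Ginibre, 1971) states that increasing functions are nonnegatively correlated under any law satisfying (3). Multiplication by single-site factors preserves (3), so the working posterior given $\mathbf X_{-j}$ satisfies it.

For $i\ne j$, the derivative of the posterior probability of $\theta_j=1$ with respect to $\log L_i(X_i)$ is the posterior covariance of $\theta_i$ and $\theta_j$. This covariance is nonnegative. Thus $o_j$ is nondecreasing in $L_i(X_i)$.

Suppose $i\in\mathcal R_t(\mathbf Z)$, so that $L_i(X_i)>L_i(Y_i)$. Swapping pair $i$ leaves the working model, $t$ and $o_i$ unchanged, and does not increase any other $o_j$. A site $j$ belongs to $\mathcal V_t$ exactly when
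$$L_j(Y_j)>L_j(X_j)\quad\text{and}\quad\frac{1+o_jL_j(X_j)}{1+o_jL_j(Y_j)}\le t.$$
Under the first condition the fraction is decreasing in $o_j$. Therefore
$$i\in\mathcal V_t(\mathbf Z^{(i)})\subseteq\mathcal V_t(\mathbf Z)\cup\{i\}.\tag{A.1}$$

Step 3 and (A.1) give
$$\mathrm{FDR}\le\alpha\sum_{i:\theta_i=0}\mathbb E\frac{\mathbb I\{i\in\mathcal R_t(\mathbf Z)\}}{1+|\mathcal V_t(\mathbf Z)|}\le\alpha\sum_{i:\theta_i=0}\mathbb E\frac{\mathbb I\{i\in\mathcal V_t(\mathbf Z^{(i)})\}}{|\mathcal V_t(\mathbf Z^{(i)})|\vee1}.$$
By (1), each $\mathbf Z^{(i)}$ on the right may be replaced by $\mathbf Z$. The fractions then sum to at most one. ∎

### A.3 Preliminaries on the HMM

Let $U_i$ denote either $X_i$ or $W_i$, and let $\Lambda$ be its likelihood ratio. Let $O^{(n)}$ be the odds of $\theta_0=1$ given $U_{-1},\dots,U_{-n}$, where $n\le\infty$. Each observation updates the predictive odds by
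$$O\longmapsto\frac{\epsilon+aO\Lambda}{1-\epsilon+(1-a)O\Lambda}\in\left[\frac\epsilon{1-\epsilon},\frac a{1-a}\right].\tag{A.2}$$

Let $o^{(n)}$ be the odds given $(U_j:0<|j|\le n)$. The two sides are independent given $\theta_0$, and the prior odds are $\epsilon/(1-a)$. Hence
$$o^{(n)}=(1-a)\,O_-O_+/\epsilon,\tag{A.3}$$
where $O_\pm$ are the one-sided odds. The chain is reversible, so under $\mathbb P_1=\mathbb P(\cdot\mid\theta_0=1)$ these are independent copies of $O^{(n)}$.

**Lemma 1.** *Put $\Gamma=a(1-\epsilon)/\{\epsilon(1-a)\}$ and $\gamma=1-1/\Gamma$.*

*(a) Adding observations at distance greater than $n$ changes $\log o^{(n)}$ by at most $2\gamma^n\log\Gamma$.*

*(b) Condition on one function of $(X_i,Y_i)$ at each site. Consider a sum of at most $m$ terms, each bounded by one, whose $i$th term depends only on sites within distance $n$ of $i$. It deviates from its conditional mean by more than $\eta m$ with conditional probability at most $2e^{-cm}$, where $c>0$ depends only on $n,\eta,\gamma$.*

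*Proof.* Two probabilities with odds ratio $\Gamma$ differ by at most $\gamma$. On the logarithmic scale, the derivative of (A.2) is such a difference, and its range has length $\log\Gamma$. With (A.3), this proves (a).

After the conditioning in (b), $\Theta$ remains a Markov chain, and the pairs remain independent given $\Theta$. The two rows of each transition matrix still have odds ratio $\Gamma$. Thus the influence of one state on the state $j$ steps later is at most $\gamma^j$. Revealing $(\theta_i,X_i,Y_i)$ in order gives a Doob martingale with increments of order $n+1/(1-\gamma)$. Azuma's inequality proves (b). ∎

For any of the odds $o$ above, set $\rho=\{1+oL(Y_0)\}/\{1+oL(X_0)\}$. Given $o$, the pair $(X_0,Y_0)$ has density proportional to $\{1+oL(x)\}\phi(x)\phi(y)$. Therefore $\rho$ has no atoms and has full support on $(0,\infty)$. Exchanging $x$ and $y$ gives
$$\mathbb P(1/\rho\le t)=\mathbb E(\rho;\rho\le t).\tag{A.4}$$

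By Lemma 1 and the absence of atoms, empirical frequencies converge in probability to their stationary values. Consequently, if $\mathbb E(\rho\mid\rho\le t)<\alpha$, then Step 3 is passed with probability tending to one, and
$$|\mathcal R_t|/m\to\mathbb P(\rho\le t),\qquad\mathrm{AP}\to\mathbb P_1(\rho\le t).\tag{A.5}$$
The condition always holds at $t=\alpha$.

The non-null proportion converges to $\bar q=\epsilon/(1-a+\epsilon)$. Hence every procedure satisfies
$$\mathrm{AP}\le\mathbb E|\mathcal R|/(m\bar q)+o(1).\tag{A.6}$$

### A.4 Proof of Theorem 3

The function $t\mapsto\mathbb E(\rho\mid\rho\le t)$ is continuous and strictly increasing. It is below $\alpha$ at $t=\alpha$. By (A.4), it equals $\mathbb P(X_i<Y_i)/\mathbb P(X_i>Y_i)>\alpha$ at $t=1$. This gives $t^*$, and (a) follows from (A.5).

For (b), write $t=t^*$ and define
$$S_i=\min(\rho_i,1/\rho_i),\qquad g_i=\frac{t-S_i}{1+S_i}.$$
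Both are functions of $(\mathbf M,\mathbf D_{-i})$. Given these variables, $X_i$ is the larger member of its pair with probability $1/(1+S_i)$. For either choice of target,
$$\mathbb E\{t(1-D_i)-D_i\mid\mathbf M,\mathbf D_{-i}\}\le g_i.\tag{A.7}$$
By (A.4), the stationary mean of $(g_i)_+$ is $(t-\alpha)r(t)$.

*Sites at which masking must lose.* Call $i\in\{2,5,8,\dots\}$, with $i<m$, *delicate* if the unordered pairs at $i-1,i,i+1$ force the following, whatever the other data:

- $g_{i+1}\ge\eta$ and $S_{i+1}\ge\eta$;
- $g_i\ge\eta$ if $X_{i+1}>Y_{i+1}$, and $g_i\le-\eta$ otherwise.

For small $\eta>0$ this event has positive probability. To see this, put both values at $i-1$ in $[K,K+1]$. At $i+1$, put one value in $[K,K+1]$ and the other in $[-K-1,-K]$. As $K\to\infty$, (A.2) and (A.3) show that $S_{i+1}\to0$ uniformly. They also show that $o_i$ tends uniformly to one of two constants $o'>o''$, according to whether $X_{i+1}>Y_{i+1}$.

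Choose the pair at $i$ near one for which $S_i=t$ at $o_i=\sqrt{o'o''}$. Since $S_i$ is strictly decreasing in $o_i$, the conditions hold for a large fixed $K$ and a small $\eta$.

Let $N$ count the delicate sites, and put $G=\sum_i(g_i)_+-\eta^2N/2$. By Lemma 1, for some $\delta_0>0$,
$$G\le\{(t-\alpha)r(t)-3\delta_0\}m\tag{A.8}$$
except on an event of exponentially small probability.

*A union bound over runs.* Fix $v,j\in\{0,\dots,m\}$. Run the analyst's strategy with $v$ reported as the decoy total, extending it arbitrarily where it is undefined. Let $\mathcal A$ be the set left after $j$ removals, with counts $R$ and $V$. Put $\mathcal F=\sigma(\mathbf M,\mathcal A,\mathbf D_{\mathcal A^c})$.

The event $\{\mathcal A=A\}$ is determined by $(\mathbf M,\mathbf D_{A^c})$. The conditional law given $\mathcal F$ is therefore obtained by treating $\mathcal A$ as fixed. By (A.7),
$$\mathbb E(tR-V\mid\mathcal F)\le\mathbb E\Big\{\sum_i(g_i)_+-\sum_{i\notin\mathcal A}(g_i)_+-\sum_{i\in\mathcal A}(g_i)_-\,\Big|\,\mathcal F\Big\}.$$

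Consider a delicate $i$. If $i+1\notin\mathcal A$, then site $i+1$ contributes at least $\eta$ to the subtracted sums. If $i+1\in\mathcal A$, then each value of $D_{i+1}$ has conditional probability at least $\eta/2$. Site $i$ then contributes at least $\eta^2/2$ in expectation, whether or not it lies in $\mathcal A$. Thus $\mathbb E(tR-V\mid\mathcal F)\le\mathbb E(G\mid\mathcal F)$.

Since $|G|\le m$, (A.8) and Markov's inequality bound $\mathbb E(G\mid\mathcal F)$ by $\{(t-\alpha)r(t)-2\delta_0\}m$, except with exponentially small probability. Lemma 1(b), applied given $\mathcal F$, then gives
$$tR-V\le\{(t-\alpha)r(t)-\delta_0\}m$$
with the same kind of exception. By a union bound, this holds for all $(v,j)$ with probability tending to one.

The actual final set is among these sets, and it satisfies $V\le\alpha R$. This proves (b) with $\delta=\delta_0/(t-\alpha)$. ∎

### A.5 Tails of the filter and the smoother

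By Jensen's inequality, $\mathbb E_0\Lambda^r<\infty$ for every real $r$. The function $r\mapsto\mathbb E_0(a\Lambda)^r$ is convex, equals $a<1$ at $r=1$, and diverges because $\Lambda$ is unbounded. It therefore equals one at a unique $p=1+\sigma>1$, where its derivative is positive. The exponent $\sigma$ is $s$ or $s_h$.

From here on, $\epsilon$ is small and the positive constants $c,C$ do not depend on it.

**Lemma 2.** *Let $q=\mathbb P(\theta_0=1\mid U_{-1},U_{-2},\dots)$.*

*(a) For $x\ge1$, $\mathbb P_1(O^{(\infty)}\ge\epsilon x)\le Cx^{-\sigma}$. If $\sigma<1$, then also $\mathbb Eq^2\le C\epsilon^{1+\sigma}$.*

*(b) There is an integer $n_\epsilon\le C\log(1/\epsilon)$ such that $\mathbb P_1(O^{(n)}\ge\epsilon x)\ge cx^{-\sigma}$ for $1\le x\le c/\epsilon$ and $n_\epsilon\le n\le\infty$.*

*Proof.* (a) After $U_0$ is observed, the probability of $\theta_0=1$ becomes $\hat q=q\Lambda/(1-q+q\Lambda)$. The next prediction $q'=a\hat q+\epsilon(1-\hat q)$ has the same law as $q$.

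Given the past, $U_0$ has density $1-q+q\Lambda$ relative to the null. For $r\ge1$, convexity of $y\mapsto y^{1-r}$ gives
$$\begin{aligned}\mathbb E\{(a\hat q)^r\mid q\}&=q^r\,\mathbb E_0\{(a\Lambda)^r(1-q+q\Lambda)^{1-r}\}\\&\le q^r\{(1-q)\mathbb E_0(a\Lambda)^r+qa^r\}.\end{aligned}\tag{A.9}$$

For $r=\max(\sigma,1)<p$, the last bracket is bounded by a constant below one. Minkowski's inequality applied to $q'\le a\hat q+\epsilon$ then gives $\|q\|_r\le C\epsilon$. It follows that
$$\mathbb E\{q'^p-(a\hat q)^p\}\le p\epsilon\,\mathbb Eq'^\sigma\le C\epsilon^p.$$

Fix $u>0$. Put $\psi(y)=\min\{y,(2u)^p\}$ and
$$\Delta=\psi(q^p)-\mathbb E\{\psi((a\hat q)^p)\mid q\}.$$
Jensen's inequality and (A.9) with $r=p$ show that $\Delta\ge0$. Since $\psi$ is 1-Lipschitz and $q'\overset d=q$, we have $\mathbb E\Delta\le C\epsilon^p$.

On the event $u\le q\le2u$, (A.9) gives
$$\Delta\ge(1-a^p)u^{p+1}+u^p\,\mathbb P(a\hat q\ge3u\mid q).$$
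If $u\ge a/6$, the first term is at least $cu^p$. If $u<a/6$, then $\hat q\ge\frac12\min(1,u\Lambda)$ shows that $a\hat q\ge3u$ whenever $\Lambda\ge6/a$. That event has conditional probability at least its null probability, which is positive. In both cases $\Delta\ge cu^p$, so
$$\mathbb P(u\le q\le2u)\le C(\epsilon/u)^p.$$

Summing over dyadic intervals gives
$$\mathbb P_1(q\ge u)=\mathbb E(q;q\ge u)/\bar q\le C(\epsilon/u)^\sigma.$$
The first claim follows because $O^{(\infty)}\le q/(1-a)$. If $p<2$, then $\mathbb Eq^2\le C\sum_{j\ge0}2^{-2j}(2^j\epsilon)^p\le C\epsilon^p$.

(b) Put $G_0=1$ and $G_k=\prod_{j=1}^ka\Lambda(U_{-j})$. The reciprocal of the updated odds in (A.2) is at most $1/(a\Lambda O)+1/a$. All predictive odds are at least $\epsilon$. Iterating for $k\le n$ steps gives
$$\frac1{O^{(n)}}\le\frac1{\epsilon G_k}+\frac1a\sum_{j<k}\frac1{G_j}.\tag{A.10}$$

Let $\tilde{\mathbb P}$ make the $U_{-j}$ i.i.d. with density $(a\Lambda)^p$ relative to the null. Under this law, $\log G_k$ is a random walk with positive drift and finite variance. Let $T=\min\{k:G_k>2x\}$, where $1\le x\le1/\epsilon$.

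For suitable $K$ and $n_\epsilon=\lceil C\log(1/\epsilon)\rceil$, each of the events
$$T\le n_\epsilon,\qquad\sum_{j<T}1/G_j\le K,\qquad G_T\le2Kx$$
has $\tilde{\mathbb P}$-probability at least $3/4$, uniformly in $x$. The first two assertions follow from the law of large numbers. The third follows from Markov's inequality and Lorden (1970): a walk with increments $\xi$ of positive mean has expected overshoot at most $\mathbb E\xi_+^2/\mathbb E\xi$ over any nonnegative level.

Let $E$ be the intersection of the three events. On $E$, (A.10) gives $O^{(n)}\ge\epsilon x$, provided that $x\le a/(2K\epsilon)$.

Under $\mathbb P_1$, restricted to $\theta_{-1}=\dots=\theta_{-k}=1$, the law of $(U_{-1},\dots,U_{-k})$ has density $G_k$ relative to the null. Its density relative to $\tilde{\mathbb P}$ is therefore $G_k^{-\sigma}$. Summing over the values of $T$ gives
$$\mathbb P_1(E)\ge\tilde{\mathbb E}(G_T^{-\sigma};E)\ge(2Kx)^{-\sigma}/4.\qquad∎$$

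The next lemma is the source of the logarithmic gap between smoothing and filtering.

**Lemma 3.** *(a) Let $B$ be $L(X_0)$ or $\{L(X_0)+L(Y_0)\}/2$. For fixed $y>0$,*
$$\mathbb P(o^{(\infty)}B\ge y)\le C\bar q\,\epsilon^\sigma\log(1/\epsilon).$$

*(b) If $\rho$ is computed from $o^{(n)}$ with $n\ge n_\epsilon$, then $\mathbb P_1(\rho\le\alpha)\ge c\,\epsilon^\sigma\log(1/\epsilon)$.*

*Proof.* Let $\Xi_1,\Xi_2$ be independent with $\mathbb P(\Xi_j\ge x)=x^{-\sigma}$ for $x\ge1$. Then
$$\mathbb P(\Xi_1\Xi_2\ge z)=z^{-\sigma}(1+\sigma\log z),\qquad z\ge1.\tag{A.11}$$

(a) By Lemma 2(a), each $O_\pm/\epsilon$ is stochastically smaller than $C\Xi_j$ under $\mathbb P_1$. By (A.3) and (A.11), for all $w>0$,
$$\mathbb P_1(o^{(\infty)}\ge w)\le C(\epsilon/w)^\sigma\{1+\log_+(w/\epsilon)\}.$$
Under $\mathbb P_1$, $B$ is independent of $o^{(\infty)}$, and $\mathbb E_1\{B^\sigma(1+|\log B|)\}<\infty$. Taking $w=y/B$ gives $\mathbb P_1(o^{(\infty)}B\ge y)\le C\epsilon^\sigma\log(1/\epsilon)$.

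The product $o^{(\infty)}B$ is the posterior odds of $\theta_0=1$ after also observing $X_0$, or the unordered pair at site 0. Hence
$$\mathbb P(o^{(\infty)}B\ge y)\le(1+1/y)\,\bar q\,\mathbb P_1(o^{(\infty)}B\ge y).$$

(b) Let $c<1$ be the constant of Lemma 2(b), and put $z=c/\epsilon$. Each $O_\pm/\epsilon$ stochastically dominates the product of $\min(\Xi_j,z)$ and an independent Bernoulli$(c)$ variable. Truncation at $z$ does not affect the event in (A.11). With $y_0=(1-a)c$, we obtain
$$\mathbb P_1(o^{(n)}\ge y_0)\ge c^2z^{-\sigma}\sigma\log z.$$
On this event, $\rho\le\alpha$ whenever $L(Y_0)\le1$ and $L(X_0)\ge(1+1/y_0)/\alpha$. Under $\mathbb P_1$, these conditions are independent of $o^{(n)}$ and have a fixed positive probability. ∎

### A.6 Proof of Theorem 4

**Part (a).** Take $U_i=X_i$. The lower bound for RLIS follows from (A.5) and Lemma 3(b). Every site rejected by RLIS has $s_i^X\le\rho_i\le\alpha$, so the oracle rejects it too.

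By Markov's inequality, at least a fraction $(1-\alpha)/(1+\alpha)$ of the oracle's rejections have $s_i^X\le(1+\alpha)/2$. At those sites, $o_iL(X_i)\ge(1-\alpha)/(1+\alpha)$. Lemmas 1(a) and 3(a), together with (A.6), give the upper bound.

**Part (b).** Let $q_i=\mathbb P(\theta_i=1\mid X_1,\dots,X_{i-1})$. Apply the chain rule, the bound $\mathrm{KL}\le\chi^2$, Jensen's inequality and Lemma 2(a):
$$\mathrm{KL}(\mathbb P_{\mathbf X}\|N(0,I_m))\le(e^{\mu^2}-1)\sum_i\mathbb Eq_i^2\le Cm\,\mathbb Eq^2\le Cm\epsilon^{1+s}.$$
Theorem 1 gives $\mathbb E|\mathcal R|\le C(m\epsilon^{1+s}+1)$. The upper bound follows from (A.6).

For the lower bound, make the larger member of each pair the target. Remove every site except the multiples of $n_\epsilon+1$ that lie at least $n_\epsilon$ away from both ends. At each retained site, the analyst now knows the odds $o^{(n_\epsilon)}$ based on the raw neighbors, and hence knows $\min(\rho,1/\rho)$. Remove the sites where this value exceeds $\alpha$.

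By (A.4) and Lemma 1(b), the stopping condition then holds with probability tending to one. The limiting power is $\mathbb P_1(\rho\le\alpha)/(n_\epsilon+1)$, which is at least $c\epsilon^s$ by Lemma 3(b).

**Part (c).** Take $U_i=W_i$. For the lower bound, compute $\rho_i$ from the odds given $\mathbf W_{-i}$. Use the priority $S_i=\min(\rho_i,1/\rho_i)$, the larger member as target, and $\tau=\alpha$. This procedure is one-shot, and (A.5) and Lemma 3(b) apply.

For the upper bound, let $A(t)$ count the sites with $S_i\le t$, and let $V(t)$ count the decoys among them. Let bars denote conditional means given $\mathbf W$. Given $\mathbf W$, both counts are sums of single-site terms.

Apply Lemma 1(b) to the counts and their left limits at a finite grid of quantiles of $\bar A$ and $\bar V$. Both counts are monotone in $t$, so the Glivenko–Cantelli argument gives
$$\sup_t\{|A(t)-\bar A(t)|+|V(t)-\bar V(t)|\}=o_P(m).$$

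Let $w_i=\mathbb P(\theta_i=1\mid\mathbf W,\{X_i,Y_i\})$. Given the same variables, site $i$ is a decoy with probability at least $(1-w_i)/2$. Choose $\eta>0$ with $(1-\eta)/2>\alpha/(1+\alpha)$, and put $F=\sum_i\mathbb P(w_i>\eta\mid\mathbf W)$. Then
$$\bar V(t)\ge\tfrac12(1-\eta)\{\bar A(t)-F\}\quad\text{for all }t.$$

At stopping, $V(\tau)\le\alpha A(\tau)/(1+\alpha)$. Hence $A(\tau)\le CF+o_P(m)$, and $\mathbb E|\mathcal R|\le C\,\mathbb EF+o(m)$.

The odds corresponding to $w_i$ are $o_i\{L(X_i)+L(Y_i)\}/2$. Lemmas 1(a) and 3(a) give
$$\limsup_m\mathbb EF/m\le C\bar q\,\epsilon^{s_h}\log(1/\epsilon),$$
and (A.6) proves the bound.

Finally, $L_{h^*}=\{L(X)+L(Y)\}/2$, and $L_h$ is a conditional expectation of $L_{h^*}$. For $r>1$, Jensen's inequality gives $\mathbb E_0L_h^r\le\mathbb E_0L_{h^*}^r<\mathbb E_0L^r$. By (5), $s_h\ge s_{h^*}>s$. ∎

### A.7 Proof of Proposition 1

Let $\nu$ be the probability that a block is non-null, and let $\Lambda=\prod_iL(X_i)$ over one block. The marginal density of the block relative to the null is $f=1-\nu+\nu\Lambda$. Write $\mathbb E_1$ for expectation on a non-null block.

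We have $\mathbb E_0\log f\le0$, and $\log(\nu\Lambda)\sim N(n^{2/3},n\mu^2)$ on a non-null block. The divergence per block is therefore at most
$$\nu\,\mathbb E_1\log(1+\nu\Lambda)\le\nu(\log2+n^{2/3}+\mu\sqrt n).$$
The expected number of non-nulls per block is $\nu n$. Theorem 1 and the law of large numbers give $\mathrm{AP}=O(n^{-1/3})$.

For RLIS, (A.4) holds in this model too, and (A.5) follows from the law of large numbers over blocks. On a non-null block, $\log o_i$ has mean $n^{2/3}+O(1)$ and variance $(n-1)\mu^2$, so $o_i\to\infty$ in probability. Hence $\rho_i\to e^{-\mu(X_i-Y_i)}$ in probability. The limit follows because $X_i-Y_i\sim N(\mu,2)$. ∎

## B Proof of Proposition 2

**Upper bound.** The value $S_i=\min(\rho_i,1/\rho_i)$ is unchanged by swapping pair $i$. If $i$ is rejected at threshold $\tau$, then $S_i\le\tau$. Applying (A.1) at $t=S_i$ gives
$$\alpha|\mathcal R_\tau(\mathbf Z)|\ge1+|\mathcal V_{S_i}(\mathbf Z)|\ge|\mathcal V_{S_i}(\mathbf Z^{(i)})|.$$
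Swapping each null pair, as in Section A.2, yields
$$\mathrm{FDR}\le\alpha\,\mathbb E\sum_{i:\rho_i>1}\frac1{|\mathcal V_{S_i}|}.$$
The $j$th smallest denominator is at least $j$, which proves the bound.

**The example.** Let all hypotheses be null, with independent standard normal observations. Call site $i$ a loser if $X_i<Y_i$. For $r=1,\dots,n$, form $\lfloor\alpha2^{k_r}/4\rfloor$ blocks of length $k_r=2^rk$, and call these blocks of type $r$.

In the working prior, blocks are independent and states are constant on each block. A block of type $r$ is non-null with odds $1/r$. Let $L_i$ equal one at the larger member of pair $i$, and a small $\eta>0$ at the smaller member. This is an attractive Markov working model that depends only on the unordered pairs.

If no other site in its block is a loser, a site of type $r$ has $S_i=t_r:=(r+\eta)/(r+1)$. Otherwise $S_i\ge1/(1+\eta)$, which exceeds $t_n$ when $\eta$ is small. Thus $\mathcal V_{t_r}$ consists of the sole losers in blocks of type at most $r$.

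The size of this set is a sum of independent Bernoulli variables with mean at most $\frac\alpha4\sum_{j\le r}k_j\le\alpha k_r/2$. As $k\to\infty$, with probability tending to one, $1+|\mathcal V_{t_r}|\le\alpha k_r$ for every $r\le n$. On this event, any block without a loser causes Step 3 to be passed at the threshold of its type.

The probability that such a block exists tends to $1-e^{-\alpha n/4}$. Every rejection is false, so taking first $n$ and then $k$ large brings the FDR arbitrarily close to one. ∎
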